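\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dotprod}[1]{\langle#1\rangle}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}{Remark}

\begin{document}
\title{Global Maximisation with the Tempered EM Algorithm;\\ the Role of Negative Temperatures in Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tempered Expectation Maximisation (EM) algorithm raises the conditional probabilities of the E step to a power $1/T_n$. Its purpose is to remove the dependence of EM on its initialisation, yet its theory only guarantees convergence to critical points. In this paper, we study what the temperature alone can achieve for Gaussian mixtures with $K\geq3$ components, free weights and a known common covariance. The answer depends on the sign of the temperature. First, when negative values are allowed, we prove that the algorithm can be steered from almost any initialisation to a large, explicit family of soft partitions of a generic sample. As a consequence, for clusters separated along the first principal axis, in any dimension, some profile that is eventually equal to one reaches the global maximum of the likelihood. With no separation, $2J+1$ components reach the optimal $J$-component likelihood, up to an error that vanishes as the sample grows. Then, we construct arbitrarily well separated mixtures on which, with probability $1-e^{-\Omega(K/\ln K)}$ under random initialisation, all positive profiles fail, including the oscillating and adaptive ones. On these mixtures, negative temperatures are both necessary and sufficient. The successful profiles depend on the data and the initialisation, and we do not bound their length.
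\end{abstract}

\section{Introduction}

The Expectation Maximisation (EM) algorithm \cite{dlr} is the standard tool for fitting mixture models. Its classical theory \cite{wu} describes convergence towards critical points of the likelihood. For two balanced Gaussian components, much more is known, since the convergence is global \cite{xhm,dtz}. With three components or more, Jin et al.\ \cite{jin} showed that EM with fixed weights and a random start can fail with overwhelming probability, even on well separated mixtures. Later works recover global guarantees by enlarging the model. Zhou et al.\ \cite{zhou} fit additional components to a separated mixture; see \cite{zhang} for the limits of this approach. Balanov and Bendory \cite{bb} prove that, on the line, free weights make the population EM globally convergent. They also show that sub-optimal maxima reappear in finite samples.

Tempering keeps the model and modifies the algorithm instead. Building on the deterministic annealing of Rose, Gurewitz and Fox \cite{rose}, Ueda and Nakano \cite{ueda} raise the conditional probabilities to a power $1/T_n$, with $T_n$ decreasing to $1$. Non-monotone profiles were proposed in \cite{naim} and, for a stochastic EM, in \cite{ac}. Lartigue, Durrleman and Allassonni\`ere \cite{lda} proved that the classical guarantees hold for any sequence of non-zero real temperatures that tends to $1$. In their experiments, an oscillating profile leaves adversarial initialisations much more reliably than a decreasing one. They note in passing that such a profile can take a few negative values, which their theorem tolerates and which a user may prefer to truncate.

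These results show that tempering preserves convergence. They do not tell whether it can deliver the global maximum, as Simulated Annealing does under the conditions of Hajek \cite{hajek}. Failures of particular profiles have been observed numerically \cite{miyahara}, and annealing has been analysed for variational inference on a bimodal target \cite{fogliani}. To our knowledge, for $K\geq3$ components, no result states that some profile repairs an arbitrary initialisation of EM, and none rules out all positive profiles at once.

In this paper, we prove both statements, for the unmodified tempered EM on a finite sample. We regard the temperature as a scalar control and study the parameters that it can reach. Negative temperatures turn out to be decisive. They reverse a slow drift of the means, which positive temperatures can only follow in one direction. One step of our proof is a Lie bracket argument of the kind used to control ensembles of points \cite{as}.

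Section \ref{sec:reach} states the controllability theorem. Section \ref{sec:global} deduces global maximisation results from it, and Section \ref{sec:trap} presents the obstruction to positive profiles. In Section \ref{sec:results}, we apply these theorems to Gaussian samples. Section \ref{sec:discussion} discusses their limits. The two long proofs are in the Appendix.

\section{Materials and Methods}

\subsection{Parameters Reached by the Tempered EM}\label{sec:reach}

\subsubsection{Context and Motivation}

Fix observations $x_1,\dots,x_N\in\R^d$. We fit the mixture $\sum_{k=1}^K\pi_k\,\mathcal N(\mu_k,I_d)$, with parameter $\theta=(\pi,\mu)$. Up to a constant, the average log-likelihood is
\[
\ell(\theta):=\frac1N\sum_{i=1}^N\ln\sum_{k=1}^K\pi_ke^{-\norm{x_i-\mu_k}^2/2}.
\]
Its maximum $\ell_K^*$ is attained on the compact set $\Theta$ of parameters with weights in the closed simplex and means in the convex hull of the data. A \emph{profile} is a sequence of non-zero real numbers $T_n$. At step $n$, the tempered EM (tmp-EM) computes responsibilities $r_{ik}\propto(\pi_ke^{-\norm{x_i-\mu_k}^2/2})^{1/T_n}$, normalised over $k$, and moves to
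\begin{equation}\label{eq:M}
\pi_k'=\frac1N\sum_ir_{ik},\qquad \mu_k'=\frac{\sum_ir_{ik}x_i}{\sum_ir_{ik}}.
\end{equation}
The procedure is deterministic. Hence, for given data and $\theta_0$, any adaptive choice of the temperatures is also a profile. The procedure commutes with translations, and we assume $\sum_ix_i=0$ unless stated otherwise.

We call \emph{score} a family $\eta=(A_k,b_k)_{k\leq K}$ of slopes $A_k\in\R^d$ and intercepts $b_k\in\R$. It defines affine functions $f_k(x)=\dotprod{A_k,x}+b_k$ and responsibilities $r_{ik}\propto e^{f_k(x_i)}$. Let $M(\eta)$ be the result of \eqref{eq:M} for these responsibilities, and let $S(\theta):=(\mu_k,\ln\pi_k-\norm{\mu_k}^2/2)_k$. Then tmp-EM reads
\[
\theta_{n+1}=M\big(S(\theta_n)/T_n\big).
\]
Adding the same affine function to all the $f_k$ leaves $M(\eta)$ unchanged; we call this a \emph{shift}. For a given $\theta_0$, with the profile ranging over all possibilities, we define:
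\begin{itemize}
\item $\cR\subseteq\Theta$, the closure of the set of iterates $\theta_n$, $n\geq1$;
\item $\cC$, the closure of the set of shifts of the scores $tS(\theta_n)$, with $n\geq0$ and $t\neq0$.
\end{itemize}
By continuity, $M(\cC)\subseteq\cR$. Moreover, $\cC$ is stable under shifts, under multiplication by any real number, and under the map $\Phi:=S\circ M$.

\subsubsection{Theorem}

An index $k$ is called \emph{inner} if $1<k<K$.

\begin{Theorem}[Controllability of tmp-EM]\label{thm:control}
Let $K\geq3$, and assume the following.
\begin{itemize}
\item \textbf{Conditions on the data.}
\begin{itemize}
\item[] \textbf{D1.} The largest eigenvalue $\lambda$ of $\Sigma:=\frac1N\sum_ix_ix_i^T$ is simple, and $\lambda>1$. Let $v$ be a corresponding unit eigenvector and $y_i:=\dotprod{v,x_i}$.
\item[] \textbf{D2.} The $y_i$ are distinct and non-zero, at least two have each sign, and $\kappa:=\frac1N\sum_iy_i^3\neq0$.
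\end{itemize}
\item \textbf{Condition on the initialisation.} The weights of $\theta_0$ are positive and its projected means $\dotprod{v,\mu_k}$ are distinct. We label the components so that these projections increase.
\end{itemize}
For $a,b\in\R^K$, write $[a,b]$ for the score $(a_kv,b_k)_k$. If $a_1\leq\dots\leq a_K$, and if the maximum or the minimum of $b$ is attained at an inner index, then
\[
[a,b]\in\cC\qquad\text{and}\qquad M([a,b])\in\cR.
\]
\end{Theorem}

\begin{Remark}\label{rem:generic}\leavevmode
\begin{itemize}
\item The inequality $\lambda>1$ asks that the sample be more dispersed than a single component. Apart from it and from the two points of each sign, the hypotheses only exclude sets of Lebesgue measure zero. Indeed, Lebesgue measure on centred samples is invariant under the rotations of $\R^N$ that fix $(1,\dots,1)$, and these rotate the vector $(y_i)_i$.
\item No distribution is assumed for the data, and the family of scores obtained does not depend on $\theta_0$.
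\item With $K=2$, changing the sign of a temperature only exchanges the two labels. The phenomenon studied here starts at $K=3$.
\end{itemize}
\end{Remark}

\subsubsection{Sketch of Proof}

The full proof is in Appendix \ref{app:control}. It has four stages.

\medskip\noindent\textbf{Reducing to one dimension.} At high temperature, tmp-EM is a power iteration with $\Sigma$, as in the classical analysis of the first phase transition \cite{rose}. This aligns the slopes with $v$. It also shrinks the intercepts relative to the slopes, so that very large intercepts act as a memory that can be read later.

\medskip\noindent\textbf{Moving the slopes.} At the next order, the skewness $\kappa$ makes the inner slopes drift towards one of the two extreme slopes. Negative temperatures reverse this drift. At low temperature, the inner components lose their weight, and their means are moved by explicit exponential maps. Together with the reversible drift, these maps produce any arrangement of the inner slopes.

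\medskip\noindent\textbf{Moving the intercepts.} A combination of steps adds any monotone vector to the stored inner intercepts. Every vector is the sum of two monotone vectors.

\medskip\noindent\textbf{Placing the extreme components.} A last step, in which one inner component takes all the weight, sets the two remaining intercepts and spreads out the slopes.

\subsection{Convergence towards the Global Maximum}\label{sec:global}

\subsubsection{Context and Motivation}

The best value that tempering can approach from $\theta_0$ is $\ell_\cR:=\max_\cR\ell$. We now compare it with the global maximum. We also show that it is the limit of a single run, whose profile tends to $1$ as required in \cite{lda}.

\subsubsection{Theorem and Proof}

\begin{Theorem}[Global maximisation]\label{thm:global}
Under the hypotheses of Theorem \ref{thm:control}, there is a profile with $T_n=1$ for all large $n$ such that $\ell(\theta_n)\to\ell_\cR$. Moreover:
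\begin{enumerate}
\item[(a)] \textbf{Separated clusters.} For every $\omega>0$ there is a constant $C(\omega)$ with the following property. Suppose that the data split into $K$ groups, each holding a fraction at least $\omega$ of the points, and contained in balls of radius $\rho\geq1$ with centres $c_1,\dots,c_K$. If $|\dotprod{v,c_k-c_l}|\geq C(\omega)\rho$ for all $k\neq l$, then $\ell_\cR=\ell_K^*$.
\item[(b)] \textbf{Arbitrary data on the line.} If $d=1$, then $\ell_\cR\geq\ell^*_{K-1}$. Suppose in addition that, for some global maximiser with positive weights and ordered means, the most probable or the least probable component at the sample mean is inner. Then $\ell_\cR=\ell_K^*$.
\item[(c)] \textbf{Arbitrary data in any dimension.} Suppose that $\norm{x_i}\leq B$ for all $i$, and that every point of some ball of radius $\rho$ is within distance $\delta$ of an observation. If $K\geq2J+1$, then
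\[
\ell_\cR\geq\ell_J^*-\frac12\Big(\frac{B\delta}{\rho}\Big)^2.
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
Let $F:\theta\mapsto\theta'$ be the ordinary EM map. After cancelling $\pi_k$ in the formula for $\mu_k'$, it extends continuously to $\Theta$, and $F(\cR)\subseteq\cR$. Jensen's inequality gives
\begin{equation}\label{eq:ascent}
\ell(\theta')-\ell(\theta)\geq \mathrm{KL}(\pi'\,\|\,\pi)+\frac12\sum_k\pi_k'\norm{\mu_k'-\mu_k}^2.
\end{equation}
At a cluster point of an EM sequence, the left side vanishes. Then $\pi'=\pi$, and $\mu_k'=\mu_k$ whenever $\pi_k>0$. In the coordinates $\pi_k=s_k^2/\norm s^2$, such a point is critical for the real analytic function $\ell$. A real analytic function takes finitely many values at the critical points that lie in a given compact set \cite{soucek}. Hence the limits of $\ell$ along EM sequences form a finite set $V$. Choose finitely many temperatures leading to an iterate $\theta_n$ such that $V$ does not meet $[\ell(\theta_n),\ell_\cR)$, and continue with temperature $1$. The limit of $\ell$ is then $\ell_\cR$.

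\medskip\noindent\textit{Proof of (a).} Write $C=C(\omega)$, note that $K\leq1/\omega$, and order the groups along $v$. Since the data are centred, $0\geq\dotprod{v,c_1}-\rho+\omega C\rho$. For $C>2/\omega$, the first group thus has only negative projections, and likewise the last has only positive ones. We can therefore separate the groups by thresholds $\tau_1<\dots<\tau_{K-1}$ with $\tau_1<0<\tau_{K-1}$. The functions $t\sum_{l<k}(y-\tau_l)$, with $t>0$, form a score covered by Theorem \ref{thm:control}. Letting $t\to\infty$, we find in $\cR$ the parameter made of the proportions and means of the groups. Hence $\ell_\cR\geq\ln\omega-\rho^2/2$.

Let $\ell(\theta)\geq\ln\omega-\rho^2/2$. All the terms of $\ell$ are non-positive, so each group contains a point whose term is at least $(\ln\omega-\rho^2/2)/\omega$. For $C$ large, this forces $\theta$ to lie, after relabelling, in
\[
\mathcal K:=\big\{\norm{\mu_k-c_k}\leq C_1\rho,\ \ -C_1\rho^2\leq\ln\pi_k\leq0\ \text{ for all }k\big\},
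\]
where $C_1$ depends only on $\omega$. We allow unnormalised weights in $\mathcal K$, which is then convex in the coordinates $(\ln\pi,\mu)$.

Take $C$ large compared with $C_1$. On $\mathcal K$, a point $x_i$ of group $l$ satisfies $r_{ik}\leq e^{-\norm{c_k-c_l}^2/4}$ for $k\neq l$. It follows that $\pi_k'\geq\omega/2$ and $\norm{\mu_k'-c_k}\leq2\rho$. The derivative of $(\ln\pi_k',\mu_k')$ with respect to $(\ln\pi_j,\mu_j)$ has norm at most
\[
\frac{1}{N\pi_k'}\sum_ir_{ik}\,|\mathbf 1_{j=k}-r_{ij}|\,(1+\norm{x_i-\mu_j})(1+\norm{x_i-\mu_k'})\ \leq\ C_2\sup_{\Delta\geq C\rho}\Delta^2e^{-\Delta^2/4},
\]
with $C_2$ depending only on $\omega$. To bound the term of a point of group $l$, take $\Delta=C\rho$ if $j=k=l$, and $\Delta=\max(\norm{c_j-c_l},\norm{c_k-c_l})$ otherwise. For $C$ large, $F$ thus has Lipschitz constant less than $1$ on $\mathcal K$, and at most one fixed point there. By \eqref{eq:ascent}, a maximiser of $\ell$ on $\cR$ and a maximiser on $\Theta$ are both fixed points. They coincide up to the labels.

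\medskip\noindent\textit{Proof of (b).} Take $v=1$. The intercepts of $S(\theta)$ are, up to a constant, the logarithms of the conditional probabilities of the components at $x=0$. Under the additional assumption, the maximiser $\theta^*$ therefore satisfies $S(\theta^*)\in\cC$, and $\theta^*=M(S(\theta^*))\in\cR$.

In general, take a maximiser with $K-1$ components. We may assume that its weights are positive, by duplicating a component if needed. Insert in its score one more component, with slope between the first two and intercept $-L$. For large $L$, Theorem \ref{thm:control} applies. Letting $L\to\infty$ gives $\ell_\cR\geq\ell^*_{K-1}$.

\medskip\noindent\textit{Proof of (c).} Let $\theta^*$ be a maximiser with $J$ components, from which we discard any zero weights. Let $x_0$ be the centre of the ball and $s:=B/\rho$. Choose observations $\xi_j$ within distance $\delta$ of $x_0-\mu_j^*/s$. Let $\tilde\theta$ have the weights $\pi^*_j$ and the means $\tilde\mu_j:=s(x_0-\xi_j)$. Since $\theta^*$ is a fixed point of EM, Jensen's inequality gives
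\[
\ell(\tilde\theta)\geq\ell_J^*-\frac12\sum_j\pi_j^*\norm{\tilde\mu_j-\mu_j^*}^2\geq\ell_J^*-\frac12(s\delta)^2.
\]
Merging equal means, which can only decrease $J$, we assume that the numbers $\tau_j:=\dotprod{v,\xi_j}$ are strictly increasing.

Fix $t>0$ and consider the following score along $v$. It has $J+1$ auxiliary components $t\sum_{l\leq j}(y-\tau_l)$, $0\leq j\leq J$, with repetitions if $K>2J+1$. It has $J$ main components $t(j-\frac12)y+\beta_j-L$, $1\leq j\leq J$. Once sorted by slope, this score belongs to $\cC$ for large $L$, since its smallest intercept is inner.

Apply $\Phi$ and let $L\to\infty$. The new auxiliary intercepts stay bounded. The $j$-th main component gets a slope that tends to some $\xi_j^t$, and an intercept $\beta_j+c_j^t-L+o(1)$, where $\xi_j^t$ and $c_j^t$ do not depend on $\beta$. The difference between this component and the maximum of the auxiliary ones is largest at $y=\tau_j$ only. Hence $\xi_j^t\to\xi_j$ as $t\to\infty$.

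Choose $\beta$ so that the numbers $-s(\beta_j+c_j^t)$ are the intercepts of $S(\tilde\theta)$, and multiply the new score by $-s$. As $L\to\infty$ and then $t\to\infty$, the auxiliary responsibilities vanish and the main ones tend to those of $\tilde\theta$. Therefore $\ell_\cR\geq\ell(F(\tilde\theta))\geq\ell(\tilde\theta)$.
\end{proof}

\subsection{Positive Temperature Profiles}\label{sec:trap}

\subsubsection{Context and Motivation}

One may wonder whether a well chosen positive profile would do as well. Following Jin et al.\ \cite{jin}, we consider data that form two distant groups. Their argument shows that the means of the ordinary EM remain in the group where they start. This is false under tempering, since one hot step brings all the means close to the barycentre. We identify instead a ratio of distances that stays small at every positive temperature. In this section, the data are not centred.

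\subsubsection{Theorem}

\begin{Theorem}[A trap for all positive profiles]\label{thm:trap}
Let $K\geq3$, $d=1$ and $\epsilon:=1/(10\ln K)$. There exist $\delta\in(0,1/20)$ and $R_0$, depending only on $K$, such that the following holds for $R\geq R_0$. Assume that:
\begin{itemize}
\item the data lie in $[0,\delta R]\cup[(1-\delta)R,R]$, with a fraction $q\in[\epsilon/40,\epsilon/20]$ in the right interval;
\item the initial weights are equal, and the initial means lie in these two intervals, with at least $J$ on the left and at least one on the right.
\end{itemize}
Then, for every positive profile and every $n$, at least $J$ means of $\theta_n$ lie in $[0,R/4]$.
\end{Theorem}

\subsubsection{Sketch of Proof}

The full proof is in Appendix \ref{app:trap}. Order the means, and let $j$ be the most probable component at the point $3R/4$. We show that the inequality $\mu_J-\mu_1\leq\epsilon(\mu_j-\mu_1)$ is preserved. At low temperature, the first $J$ components receive almost nothing from the right group. At high temperature, the means are moved by a common function, which is convex because the right group is light. A convex increasing function cannot increase the ratio $(\mu_J-\mu_1)/(\mu_j-\mu_1)$.

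\section{Results}\label{sec:results}

We now apply the three theorems to Gaussian samples.

\subsection{Application to Well Separated Mixtures}

Fix $K$ group sizes, each at least $2$, and points $m_1,\dots,m_K\in\R^d$. Draw the observations of group $k$ independently from $\mathcal N(Rm_k,I_d)$. For almost every choice of the $m_k$, their weighted covariance matrix has a simple largest eigenvalue, and their projections on its eigenvector are distinct. The reason is the same as in Remark \ref{rem:generic}. As $R\to\infty$, the axis $v$ converges to this eigenvector, while the radii of the groups do not change. Hence Theorem \ref{thm:global}(a) applies with probability tending to $1$. From almost every initialisation, some profile then reaches the global maximum, with exactly $K$ components.

Choose now $d=1$, and $\delta$, $q$ as in Theorem \ref{thm:trap}. Put a fraction $1-q$ of the sample at $m_1=\delta/2$, and share the rest between distinct points $m_2,\dots,m_K$ of $(1-\delta,1)$. As in \cite{jin}, initialise with equal weights and with means drawn independently from the true mixture.

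\begin{Corollary}\label{cor}
For this mixture, there is $c>0$, independent of $R$, such that both of the following hold with probability at least $1-(1-q)^K-Kq^{K-1}-o(1)$ as $R\to\infty$:
\begin{enumerate}
\item[(i)] every positive profile satisfies $\sup_n\ell(\theta_n)\leq\ell_K^*-cR^2$;
\item[(ii)] some profile, equal to $1$ after finitely many steps, satisfies $\ell(\theta_n)\to\ell_K^*$.
\end{enumerate}
\end{Corollary}

\begin{proof}
Statement (ii) was shown above. With the stated probability, the hypotheses of Theorem \ref{thm:trap} hold with $J=2$. At most $K-2$ means are then above $R/4$ at any step. One of the $K-1$ right groups is thus at a distance of order $R$ from all the means, and $\ell(\theta_n)\leq-2cR^2$ for some $c>0$. On the other hand, the value of $\ell$ at the true parameter is bounded in probability.
\end{proof}

The limiting probability is positive for every $K\geq3$. It is $1-e^{-\Omega(K/\ln K)}$ when $K$ grows.

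\subsection{Application to Mixtures without Separation}

Let the observations be independent draws from any mixture of $J$ Gaussians with identity covariance in $\R^d$, not reduced to a single Gaussian. Almost surely, D1--D2 hold for large $N$. Theorem \ref{thm:global}(c) then applies with $\rho=1$, $B=O(\sqrt{\ln N})$ and, by a union bound over a grid, $\delta=O((\ln N/N)^{1/d})$. With $2J+1$ components, from almost every initialisation, some profile satisfies
\[
\lim_n\ell(\theta_n)\geq\ell_J^*-O\big(\ln N\,(\ln N/N)^{2/d}\big).
\]
The components may overlap arbitrarily, and their means may be in any position.

\subsection{The Oscillating Profile}

For its adversarial ``2v1'' initialisation, \cite{lda} uses the profile
\[
\tanh\Big(\frac n{2r}\Big)+\Big(T_0-b\frac{2\sqrt2}{3\pi}\Big)a^{n/r}+b\,\mathrm{sinc}\Big(\frac{3\pi}4+\frac nr\Big),
\]
with the normalised sinc and $(T_0,r,a,b)=(100,1.5,0.02,20)$. At $n=2$, this formula gives approximately $-0.34$. That experiment also estimates the covariances, so our theorems do not explain its outcome. However, Corollary \ref{cor} shows that truncating a profile to positive values is not harmless in general: it can remove every route to the global maximum.

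\section{Discussion and Conclusions}\label{sec:discussion}

We proved that the temperature alone can steer EM to a large explicit family of parameters, from almost any initialisation. This family leads to the global maximum for clusters separated along the principal axis, and to nearly optimal values for general data when extra components are available. We also proved that the same statement is false for positive temperatures, however they are chosen.

Our positive results establish existence. The profiles depend on the data and on $\theta_0$, they contain very large and very small temperatures, and the proof bounds neither their length nor the precision they require. They are not a practical tuning rule.

Several questions remain open. We do not know whether the additional assumption of Theorem \ref{thm:global}(b) can be dropped, nor whether $K$ components suffice for overlapping mixtures when $d\geq2$. Estimated covariances are not covered. Finally, it would be of practical interest to know whether a short profile, or a random one that takes both signs, can achieve the same effect.

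\appendix

\section{Proofs of the Controllability and Trapping Theorems}

\subsection{Proof of Theorem \ref{thm:control}}\label{app:control}

\subsubsection{Notations and Reduction to One Dimension}

Number the data so that $y_1<\dots<y_p<0<y_{p+1}<\dots<y_N$. Let $\bar y_-$ and $\bar y_+$ be the averages of the negative and of the positive $y_i$. By D2, $\bar y_-<y_p$ and $y_{p+1}<\bar y_+$. Set
\[
\gamma:=y_p-y_{p-1},\qquad\gamma':=y_{p+1}-y_p,\qquad\alpha^\circ:=\frac{y_{p+1}}{\gamma+\gamma'},\qquad\alpha^*:=\frac{y_{p+1}}{\gamma'},
\]
so that $0<\alpha^\circ<\alpha^*<1$.

Vectors of $\R^{K-2}$ are indexed by the inner indices. Functions, inequalities and additions of a real number act on them coordinate by coordinate. A \emph{translation} adds the same number to all coordinates, and the \emph{diameter} of a vector is its largest coordinate minus its smallest. Let $\Omega\subseteq\R^{K-2}$ be the open convex set of strictly increasing vectors. For $w\in\R^{K-2}$, let $\hat w:=(0,w,0)\in\R^K$.

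\begin{Lemma}\label{lem:heat}
The set $\cC$ is stable under $P_j:(A,b)\mapsto(\lambda^{-j}\Sigma^jA,\lambda^{-j}b)$, for every integer $j\geq0$. Suppose moreover that $(A^L,b^L)\in\cC$ for all large real $L$, with $A^L$ bounded, $\dotprod{v,A_k^L}\to a_k$ and $b^L/L\to b$. Then $[a,cb]\in\cC$ for all $c\geq0$.
\end{Lemma}

\begin{proof}
Shift $\eta=(A,b)$ so that $\sum_kA_k=0$ and $\sum_kb_k=0$. The responsibilities of $t\eta$ are $(1+tf_k(x_i))/K+O(t^2)$. Hence $\mu_k'=t\Sigma A_k+O(t^2)$ and $\ln\pi_k'=-\ln K+tb_k+O(t^2)$. Up to a shift, $\Phi(t\eta)/t\to(\Sigma A,b)$ as $t\to0$, which proves the first claim. For the second, take $c>0$ and $L=c\lambda^j$. By D1, $L\to\infty$ and $\lambda^{-j}\Sigma^j\to vv^T$, so that $P_j(A^L,b^L)\to[a,cb]$. The case $c=0$ follows by closure.
\end{proof}

For $b\in\R^K$, define
\[
\cF(b):=\{a\in\R^K:\ a_1<\dots<a_K,\ \ [a,cb]\in\cC\text{ for all }c\geq0\}.
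\]
This set is stable under increasing affine maps, and it is unchanged when such a map is applied to $b$. It is therefore described by
\[
\cH(b):=\{h(a):a\in\cF(b)\}\subseteq\Omega,\qquad h(a):=\Big(\ln\frac{a_k-a_1}{a_K-a_k}\Big)_{1<k<K}.
\]
The set $\cH(b)$ is closed in $\Omega$. Since $P_jS(\theta_0)\to[(\dotprod{v,\mu_k})_k,0]$, the condition on the initialisation gives
\begin{equation}\label{eq:start}
\cH(0)\neq\emptyset.
\end{equation}

\paragraph{Mirror statements.} Conditions D1--D2 also hold for $-v$. Since $\cC=-\cC$, the set $\cH(b)$ defined with $v$ equals the set $\cH(-b)$ defined with $-v$. Each lemma below thus has a \emph{mirror} version, obtained by applying it to $-v$ and changing the signs of the intercepts.

\subsubsection{Moving the Slopes}

\begin{Lemma}\label{lem:step}
Let $a\in\cF(b)$ and $t\neq0$. Let $D$ be the set of indices at which $tb$ is maximal, and let $m(s)$ be the mean of the $y_i$ under weights proportional to
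\begin{equation}\label{eq:weights}
e^{tsy_i}\Big/\sum_{l\in D}e^{ta_ly_i}.
\end{equation}
Then $(m(a_k)/t)_k\in\cF(b)$. Moreover, $\cH(b)$ is stable under all translations.
\end{Lemma}

\begin{proof}
Consider the scores $\Phi(t[a,Lb])/t$. As $L\to\infty$, their projected slopes tend to $m(a_k)/t$, and their intercepts are $Lb+O(1)$ up to a shift. The derivative of $m/t$ is the variance of the $y_i$ under \eqref{eq:weights}, which is positive. Lemma \ref{lem:heat} gives the first claim.

Normalise $a_1=0$ and $a_K=1$, and let $t\to0$. The weights \eqref{eq:weights} are proportional to $1+t(s-\bar a)y_i+O(t^2)$, where $\bar a$ is the average of $a$ over $D$. The variance is thus $\lambda+t\kappa(s-\bar a)+O(t^2)$. By integration, $a':=m(a)/t$ satisfies
\[
a_k'-a_l'=(a_k-a_l)\Big(\lambda+t\kappa\Big(\frac{a_k+a_l}2-\bar a\Big)+O(t^2)\Big),
\]
uniformly in the normalised vector $a$. Hence $h(a')=h(a)-t\kappa/(2\lambda)+O(t^2)$, uniformly as well. Repeat this step $n$ times with $t=\sigma/n$, and let $n\to\infty$. We obtain the translation by $-\sigma\kappa/(2\lambda)$. Since $\kappa\neq0$ and $\sigma$ can have either sign, this is an arbitrary translation.
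\end{proof}

\begin{Lemma}\label{lem:shape}
There is $\delta_0>0$, depending only on the data, with the following property. If $w\leq0$ or $w\geq0$, and if $\cH(\hat w)\neq\emptyset$, then $\cH(\hat w)$ contains every vector of $\Omega$ with diameter less than $\delta_0$.
\end{Lemma}

\begin{proof}
By the mirror symmetry, we may take $w\leq0$. For $K=3$, the translations suffice, so let $K\geq4$.

\medskip\noindent\textit{Low temperature asymptotics.} We use Lemma \ref{lem:step} with $t\to+\infty$, $a_1=0$, $a_K=1$, and the inner coordinates in a compact subset of $(0,1)$. Since $1,K\in D$, the weights \eqref{eq:weights} are $(1+o(1))e^{-ts|y_i|}$ for $i\leq p$ and $(1+o(1))e^{-t(1-s)y_i}$ for $i>p$, uniformly. In particular, $m(0)\to\bar y_-$ and $m(1)\to\bar y_+$.

For $s$ in a compact subset of $(0,1)$, the weights of $y_{p-1}$ and $y_{p+1}$, relative to that of $y_p$, are equivalent to $e^{-ts\gamma}$ and $e^{-t(y_{p+1}-s\gamma')}$. Each other relative weight is negligible compared with one of these two. Hence, locally uniformly in $z\in\R$,
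\begin{equation}\label{eq:plateau}
m(\alpha+z/t)=y_p+\rho_t\big(\psi(z)+o(1)\big),\qquad
\psi(z)=\begin{cases}-\gamma e^{-\gamma z}&\text{if }0<\alpha<\alpha^\circ,\\
\gamma'e^{\gamma'z}-\gamma e^{-\gamma z}&\text{if }\alpha=\alpha^\circ,\\
\gamma'e^{\gamma'z}&\text{if }\alpha^\circ<\alpha<\alpha^*,\end{cases}
\end{equation}
where $\rho_t>0$ tends to $0$ and does not depend on $z$. At $\alpha^*$, we have
\begin{equation}\label{eq:transition}
m(\alpha^*+z/t)\longrightarrow y_p+\frac{\gamma'}{1+e^{-\gamma'z}}.
\end{equation}

Let $Z$ be the set of $z\in\Omega$ such that $\epsilon_nz^n\in\cH(\hat w)$ for some sequences $z^n\to z$ and $\epsilon_n\to0^+$. It is closed in $\Omega$ and stable under increasing affine maps. We show that $Z=\Omega$.

\medskip\noindent\textit{The set $Z$ is not empty.} Translate an element of $\cH(\hat w)$ so that the interval $I:=[a_2,a_{K-1}]$ lies in $(0,\alpha^*)$. One step acts on the coordinates of $h(a)$ through the function $g$ defined by
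\[
g\Big(\ln\frac s{1-s}\Big)=\ln\frac{m(s)-m(0)}{m(1)-m(s)}.
\]
On $I$, the weights concentrate on $y_p$ exponentially fast, so $m\to y_p$ and $m'\to0$. Bounding the third central moment by the range times the variance gives $|m''|\leq t(y_N-y_1)m'$. We can thus fix $t$ and $C$ such that $0<g'\leq1/2$ and $|g''|\leq Cg'$ on the interval that corresponds to $I$. These bounds hold for every $a$ with inner coordinates in $I$.

Iterate this step, translating the vector back into that interval each time. After $n$ steps, its diameter is $O(2^{-n})$. The next step then changes the logarithm of the ratio of any two of its gaps by $O(2^{-n})$. These ratios therefore converge to positive limits. Translated and divided by their diameters, the iterates converge to an element of $Z$.

\medskip\noindent\textit{The set $Z$ is all of $\Omega$.} Let $z\in Z$ and $\alpha\in(0,1)$. By translation, $\cF(\hat w)$ contains vectors
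\begin{equation}\label{eq:small}
\big(0,\ \alpha+(z+o(1))/t_n,\ 1\big),\qquad t_n:=\frac1{\alpha(1-\alpha)\epsilon_n}\to\infty.
\end{equation}
Apply Lemma \ref{lem:step} with $t=t_n$. By \eqref{eq:plateau}, $Z$ is stable under the three maps $\psi$.

Composing the first and the third with affine maps, we obtain $e_s(z):=(e^{sz}-1)/s$ for every $s\neq0$. The second has a point where $\psi''=0$, and $\psi'''>0$ there. Rescaling around this point gives maps $\psi_s$, $s>0$. As $s\to0$, locally uniformly,
\[
e_s(z)=z+\frac s2z^2+O(s^2),\quad e_{-s}\circ e_s(z)=z-\frac{s^2}6z^3+O(s^3),\quad\psi_s(z)=z+cs^2z^3+O(s^3),
\]
with $c>0$. Let $X_n:=\sum_kz_k^n\,\partial/\partial z_k$. By the convergence of Euler's scheme, the closed set $Z$ is invariant along the integral curves of $X_2$ and $X_3$ in $\Omega$, in both directions of time. Affine invariance gives the same for $X_0$ and $X_1$.

Since $[X_2,X_n]=(n-2)X_{n+1}$, these four fields generate all the $X_n$. By the Vandermonde determinant, the $X_n$ span $\R^{K-2}$ at every point of $\Omega$. The Chow--Rashevskii theorem \cite{agrachev} states that, if a family of smooth fields and its iterated brackets span the tangent space everywhere on a connected manifold, then any two points are joined by finitely many forward or backward integral arcs of the family. Hence $Z=\Omega$.

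\medskip\noindent\textit{Conclusion.} Use \eqref{eq:small} with $\alpha=\alpha^*$ and any $z\in\Omega$. By \eqref{eq:transition}, $\cF(\hat w)$ contains $(\bar y_-,u,\bar y_+)$ for every $u\in\Omega$ with coordinates in $(y_p,y_{p+1})$. Thus $\cH(\hat w)$ contains all the vectors of $\Omega$ with coordinates in a fixed open interval, and their translates.
\end{proof}

\subsubsection{Moving the Intercepts}

Lemma \ref{lem:shape} needs the two extreme intercepts to be equal. The next lemma restores this equality.

\begin{Lemma}\label{lem:tie}
Let $b_1=0$ and $y_p<-b_K<y_{p+1}$. Set $\alpha:=(y_{p+1}+b_K)/\gamma'$ and $w:=(b_k+\alpha y_p)_{1<k<K}$, and assume $w<0$. Suppose that, for some $z\in\Omega$, the set $\cH(b)$ contains vectors $\epsilon z+o(\epsilon)$ for all small $\epsilon>0$. Then $\cH(\hat w)\neq\emptyset$.
\end{Lemma}

\begin{proof}
We have $0<\alpha<1$. As in \eqref{eq:small}, $\cF(b)$ contains a vector $a^t=(0,\alpha+(z+o(1))/t,1)$ for every large $t$. Apply $\Phi$ to $t[a^t,b]$. The quantity $\alpha y_i-\max(0,y_i+b_K)$ is maximal exactly at $i=p$ and $i=p+1$, where it equals $\alpha y_p$.

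Since $w<0$, in the limit component $1$ takes the points $i\leq p$ and component $K$ takes the others. Moreover, $t^{-1}\ln\pi'\to\hat w$. The responsibilities of an inner component $k$ concentrate on $p$ and $p+1$, with $r_{p+1,k}/r_{pk}\to e^{\gamma'z_k}$. The projected means thus tend to the strictly increasing vector
\[
\Big(\bar y_-,\ y_p+\frac{\gamma'}{1+e^{-\gamma'z}},\ \bar y_+\Big).
\]
Lemma \ref{lem:heat}, with $L=t$, concludes.
\end{proof}

Call $w\in\R^{K-2}$ \emph{available} if $\cH(\hat u)\neq\emptyset$ for every translate $u$ of $w$ such that $u>0$ or $u<0$. We claim that
\begin{equation}\label{eq:available}
w\leq0\ \text{ and }\ \cH(\hat w)\neq\emptyset\quad\Longrightarrow\quad w\text{ is available}.
\end{equation}
Indeed, let $u$ satisfy the hypotheses of Lemma \ref{lem:shape}, and let $s>0$. Lemma \ref{lem:tie}, applied to $b=(\alpha^*|y_p|/s)\hat u$, gives $\cH(\widehat{u-s})\neq\emptyset$ whenever $u-s<0$. Its mirror gives $\cH(\widehat{u+s})\neq\emptyset$ whenever $u+s>0$. Starting from $w$, the second rule yields all its positive translates. From these, the first rule yields all its negative translates. This proves \eqref{eq:available}. By \eqref{eq:start}, the vector $0$ is available.

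\begin{Lemma}\label{lem:dense}
The available vectors are dense in $\R^{K-2}$.
\end{Lemma}

\begin{proof}
We prove that, if $w$ is available and $z\in\Omega$, then $w':=w+y_pz$ is a limit of available vectors. Since $y_p<0$, the closure of the available set is then stable under the addition of strictly decreasing vectors. The mirror statement gives the strictly increasing ones. This closure contains $0$, so it is the whole space.

Perturbing $z$ and translating $w$, we may assume that the coordinates of $w'$ are distinct and negative. Fix $\alpha\in(0,\alpha^\circ)$. We use three parameters: first $t\to\infty$, then $\epsilon\to0$, and finally $L\to\infty$. Below, $O(1)$ denotes a quantity bounded independently of $L$.

\medskip\noindent\textit{First step: writing $w'$ in the weights.} For large $t$, Lemma \ref{lem:shape} and the availability of $w$ give
\[
\big[(0,\ t\alpha+Lz,\ t),\ (0,\ t\alpha|y_p|+Lw,\ 0)\big]\in\cC.
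\]
As functions of $y$, the components of this score are $f_1=0$, $f_K=ty$, and
\[
f_k=(t\alpha+Lz_k)(y-y_p)+Lw_k'\qquad(k\text{ inner}).
\]
Apply $\Phi$ and let $t\to\infty$. Component $1$ takes the points $i<p$ and component $K$ takes the points $i>p$. The point $p$ is shared. With $\Gamma:=1+\sum_ke^{Lw_k'}\in[1,K]$, an inner component satisfies
\[
r_{pk}\to e^{Lw_k'}/\Gamma,\qquad r_{p-1,k}\sim e^{Lw_k'}e^{-t\alpha\gamma}e^{-L\gamma z_k}.
\]
Its other responsibilities are $o(e^{-t\alpha\gamma})$, because $\alpha<\alpha^\circ$. Set $\rho_t:=\Gamma e^{-t\alpha\gamma}$ and $\zeta:=-e^{-L\gamma z}\in\Omega$. Then
\[
\mu_k'=x_p+\rho_t\big(\zeta_k(x_p-x_{p-1})+o(1)\big)\quad(k\text{ inner}),\qquad\lim_t\ln\pi'=L\widehat{w'}+O(1).
\]
The means $\mu_1'$ and $\mu_K'$ converge, and their limiting projections are at most $\bar y_-$ and equal to $\bar y_+$ respectively.

Subtract $x_p$ from all the slopes and apply $P_j$. We obtain scores $(B^t,\beta^t)\in\cC$ that converge to some $(B,\beta)$, with
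\[
B_k^t=\rho_t(\zeta_ku+o(1))\quad(k\text{ inner}),\qquad\beta=\lambda^{-j}L\widehat{w'}+O(1).
\]
Here $u:=\lambda^{-j}\Sigma^j(x_p-x_{p-1})$ satisfies $\dotprod{v,u}=\gamma$. We have $\dotprod{v,B_1}\leq\bar y_--y_p<0$ and $\dotprod{v,B_K}=\bar y_+-y_p>0$. The parts of $B_1$ and $B_K$ orthogonal to $v$ tend to $0$ as $j$ grows, uniformly in $L$. We fix $j$, depending only on the data, such that $\dotprod{B_1,x_i}$ is minimal only at $i=N$ and $\dotprod{B_K,x_i}$ is minimal only at $i=1$.

\medskip\noindent\textit{Second step: amplifying the intercepts.} Let $t':=\epsilon/\rho_t$, which ranges over all large real numbers as $t$ does. Consider the score
\[
-\Phi\big(-t'(B^t,\beta^t)\big)\in\cC.
\]
Let $k_0$ be the index at which $w'$ is minimal. For $L$ large, $\dotprod{B_k,x_i}+\beta_k>\beta_{k_0}$ for all $i$ and all $k\neq k_0$. The responsibilities of $-t'(B^t,\beta^t)$ are therefore
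\[
r_{ik}=(1+o(1))\exp\big(-t'\dotprod{B_k^t-B_{k_0}^t,x_i}-t'(\beta_k^t-\beta_{k_0}^t)\big).
\]
The new means of components $1$ and $K$ tend to $x_N$ and $x_1$. The new mean of an inner component tends to the average of the $x_i$ under the weights $\exp(-\epsilon(\zeta_k-\zeta_{k_0})\dotprod{u,x_i})$. Since $v^T\Sigma u=\lambda\gamma$, the projected slopes of our score tend to
\[
a^\epsilon=\big(-y_N,\ \epsilon\lambda\gamma(\zeta-\zeta_{k_0})+O(\epsilon^2),\ -y_1\big),
\]
where the constant of the remainder may depend on $L$. Its intercepts, divided by $t'$, tend to
\[
b^L_k:=\beta_k-\beta_{k_0}+\min_i\dotprod{B_k,x_i},
\]
which does not depend on $\epsilon$. By Lemma \ref{lem:heat}, $a^\epsilon\in\cF(b^L)$ for all small $\epsilon$. After a translation, $\cH(b^L)$ thus contains vectors $c\epsilon\zeta+o(\epsilon)$, with $c>0$.

\medskip\noindent\textit{Third step: equalising the extreme intercepts.} As $L\to\infty$, the vector $b:=\lambda^j(b^L-b_1^L)/L$ tends to $\widehat{w'}$, and $\cH(b)=\cH(b^L)$. For large $L$, Lemma \ref{lem:tie} applies to $b$. It provides negative vectors $w^L\to w'+\alpha^*y_p$ such that $\cH(\widehat{w^L})\neq\emptyset$. These are available by \eqref{eq:available}. So are their translates $w^L-\alpha^*y_p$, which tend to $w'$.
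\end{proof}

\subsubsection{Placing the Extreme Components}

By the mirror symmetry, it is enough to treat the case where the maximum of $b$ is inner. By Lemma \ref{lem:dense} and the closedness of $\cC$, we may assume that this maximum is attained at a single inner index $k_0$, and that $(b_k)_{1<k<K}$ is available. We prove that $\cH(b)=\Omega$.

Choose a number $b_0<\min_kb_k$ and a vector $z\in\Omega$ with $z_{k_0}=0$. Set
\[
b':=(b_0,b_2,\dots,b_{K-1},b_0),\qquad a^t:=\Big(\frac{b_1-b_0}{y_1},\ \frac zt,\ \frac{b_K-b_0}{y_N}\Big).
\]
By availability and Lemma \ref{lem:shape}, $a^t\in\cF(b')$ for large $t$. Apply $\Phi$ to $t[a^t,b']$. On the data, $f_1/t\leq b_1$ with equality only at $y_1$, and $f_K/t\leq b_K$ with equality only at $y_N$. For inner $k$, we have $f_k=z_ky+tb_k$.

Component $k_0$ thus takes all the points in the limit. Hence $t^{-1}\ln\pi'\to b-b_{k_0}$, and the projected means tend to
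\[
\big(y_1,\ m_0(z),\ y_N\big),\qquad m_0(s):=\frac{\sum_iy_ie^{sy_i}}{\sum_ie^{sy_i}}.
\]
By Lemma \ref{lem:heat}, this vector belongs to $\cF(b)$. The function $m_0$ is an increasing bijection from $\R$ onto $(y_1,y_N)$, and $m_0(0)=0$. Therefore $\cH(b)$ contains every $h\in\Omega$ with $h_{k_0}=\ln(|y_1|/y_N)$. By translation, $\cH(b)=\Omega$.

We conclude that $[a,b]\in\cC$ for every strictly increasing $a$, and by closure for every non-decreasing $a$. This proves Theorem \ref{thm:control}.\qed

\subsection{Proof of Theorem \ref{thm:trap}}\label{app:trap}

\subsubsection{The Invariant}

Set $u_i:=x_i/R$ and $\nu_k:=\mu_k/R$, with $\nu_1\leq\dots\leq\nu_K$. We take $\delta\leq\epsilon^2/640$, so that $\delta\leq\epsilon q/16$, and we will decrease it further. Then we choose $R_0$. Let $j$ be the largest index that maximises
\begin{equation}\label{eq:criterion}
\ln\pi_k-\frac{R^2}2\Big(\frac34-\nu_k\Big)^2.
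\end{equation}
We prove that a step at any temperature $T>0$ preserves the inequality
\begin{equation}\label{eq:invariant}
\nu_J-\nu_1\leq\epsilon(\nu_j-\nu_1).
\end{equation}
This is sufficient. Initially, $\nu_j$ is in the right interval, and \eqref{eq:invariant} follows from $\delta\leq\epsilon(1-2\delta)$. After any step, the $\nu_k$ lie in $[0,1]$, and $\nu_1$ is at most the average of the $u_i$. Hence $\nu_1\leq q+\delta$, and \eqref{eq:invariant} gives $\nu_J\leq q+\delta+\epsilon<1/4$.

\subsubsection{Two Preliminary Estimates}

Assume \eqref{eq:invariant}, and denote with primes the quantities after the step. Write the tempered score as $a_ku+b_k$, shifted so that $0=a_1\leq\dots\leq a_K$. With $\tau:=a_j$, we have $a_J\leq\epsilon\tau$. Since $T>0$, the index $j$ maximises $\frac34a_k+b_k$.

Let $W(u):=\ln\sum_ke^{a_ku+b_k}$. Under weights proportional to $e^{su_i-W(u_i)}$, let $m(s)$ be the mean of the $u_i$ and $P(s)$ the mass of the right group. Then
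\begin{equation}\label{eq:update}
\nu_k'=m(a_k),\qquad\ln\pi_k'-\ln\pi_l'=b_k-b_l+\int_{a_l}^{a_k}m(s)\,ds.
\end{equation}
The derivatives of $m$ are the variance and the third central moment. In particular, the order of the means is preserved. With absolute constants,
\begin{equation}\label{eq:moments}
|m-P|\leq\delta,\qquad \frac{dm}{ds}=P(1-P)+O(\delta),\qquad \frac{d^2m}{ds^2}=P(1-P)(1-2P)+O(\delta).
\end{equation}

\paragraph{The first $J$ components receive little from the right.} Both $W$ and $G(u):=\max_k(a_ku+b_k)$ are non-decreasing, and $G\leq W\leq G+\ln K$. For $u$ in the left group and $\tilde u$ in the right group,
\[
G(\tilde u)-G(u)\geq G(\tilde u)-G(3/4)\geq\tau(\tilde u-3/4)\geq\tau/5.
\]
Comparing the weights of the two groups, we get $P(0)\leq q$ and
\[
P(s)\leq2q\,\chi(\tau)\quad\text{for }0\leq s\leq\epsilon\tau,\qquad\chi(\tau):=e^{\epsilon\tau}\min(1,Ke^{-\tau/5}).
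\]
Since $\epsilon\leq1/10$, we have $\chi(\tau)\leq e^{1/2}e^{-(\tau-5\ln K)_+/10}$. Thus $\tau\chi(\tau)\leq e^{1/2}(5\ln K+10/e)\leq2/\epsilon$, and
\begin{equation}\label{eq:little}
\tau P(s)\leq4q/\epsilon\leq1/5\qquad\text{for }0\leq s\leq\epsilon\tau.
\end{equation}

\paragraph{The new reference component is not too far left.} We have $\sum_k\pi_k'\nu_k'\geq q(1-\delta)\geq3q/4$. The components with $\nu_k'\geq q/2$ therefore have total weight at least $q/4$, and one of them has weight at least $q/(4K)$. For $R_0$ large, its criterion \eqref{eq:criterion} exceeds that of every component with $\nu_l'<q/4$. Hence
\begin{equation}\label{eq:reference}
\nu'_{j'}\geq q/4.
\end{equation}

\subsubsection{Verifying the Invariance}

If $\nu_J'\leq\epsilon q/8$, then \eqref{eq:reference} gives $\nu_J'-\nu_1'\leq\epsilon q/8\leq\epsilon(\nu'_{j'}-\nu_1')$, as required.

Suppose now that $\nu_J'>\epsilon q/8$. Then $P(a_J)\geq\epsilon q/16$, so $\chi(\tau)\geq\epsilon/32$. This implies $\tau\leq\tau_0$, with $\tau_0$ depending only on $K$. The function $\ln(P/(1-P))$ is $1$-Lipschitz, and $P(0)\leq q$. Hence $c\leq P\leq1-c$ on $[0,\tau]$, where $c>0$ depends only on $K$ and not on $\delta$. By \eqref{eq:moments} and \eqref{eq:little}, we can choose $\delta$ so small that:
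\begin{itemize}
\item $dm/ds\geq c/4$ on $[0,\tau]$;
\item $d^2m/ds^2>0$ at the points of $[0,\tau]$ where $m\leq2/5$;
\item $\nu_J'-\nu_1'\leq\epsilon\big(1/5+O(\tau_0\delta)\big)\leq\epsilon/4$.
\end{itemize}

We claim that $\nu'_{j'}\geq\min(\nu_j',2/5)$. Let $l$ be such that $\nu_l'<\min(\nu_j',2/5)$. Then $a_l<a_j$, and \eqref{eq:update} gives $\ln\pi_j'-\ln\pi_l'\geq b_j-b_l\geq-\frac34(a_j-a_l)$. The new criterion \eqref{eq:criterion} of $j$ thus exceeds that of $l$ by at least
\[
-\frac34(a_j-a_l)+R^2(\nu_j'-\nu_l')\Big(\frac34-\frac{\nu_j'+\nu_l'}2\Big)\ \geq\ (a_j-a_l)\Big(\frac{cR^2}{80}-\frac34\Big).
\]
This is positive for $R_0$ large, which proves the claim.

If $\nu_j'\leq2/5$, then $m$ is convex on $[0,\tau]$, and
\[
\nu_J'-\nu_1'\leq m(\epsilon\tau)-m(0)\leq\epsilon\big(m(\tau)-m(0)\big)\leq\epsilon(\nu'_{j'}-\nu_1').
\]
Otherwise, $\nu'_{j'}-\nu_1'\geq2/5-q-\delta>1/4$, while $\nu_J'-\nu_1'\leq\epsilon/4$. In all cases \eqref{eq:invariant} is preserved, which proves Theorem \ref{thm:trap}.\qed

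\end{document}
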